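# Composite Neural Network in One Pass: Theory of Frozen Greedy Training and Application to Topology Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite neural network joins pre-trained components by small trainable nodes. In its standard constructions, each component is used once, and each two-input node is fitted to the target and then frozen. Such a network is no worse than its best component. This work compares it with a much stronger benchmark, the joint training of all $K$ combination weights, for every binary topology.

We prove that a chain which inserts the components in random order has expected loss at most

$$\min_{\Theta}\Big\{\big\|y-\textstyle\sum_j\theta_jf_j\big\|^2+(e^2-1)\sum_j\theta_j^2\|f_j\|^2\Big\},$$

with no assumption on the components. The constant $e^2-1$ is optimal when each node is only required to be no worse than a linear node. If the errors of the components are diverse, the chain is within a constant factor of unpenalized joint training. For a general tree, the worst-case factor is $K/s$ up to $O(\log^2(2K/s))$, where $s$ is the largest number of components attached to one path. The lower bound holds even after an exhaustive search over placements. Thus frozen greedy training keeps up with joint training exactly when the network contains a chain of linear length.

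## I. Introduction

Prediction systems are often assembled from models that were trained separately, on different data sources and by different people. A cheap way to assemble them is to combine two predictors at a time, fit the few weights of that combination, and never touch those weights again. Each step is a very small regression, and no component has to be consulted twice.

Yang and Chen [1] study this procedure under the name *composite neural network*. They give two constructions: a chain, called the Deep Binary Composite Network (DBCN), and a balanced tree, called the Balanced Base Composite Network (BBCN). Their analysis concerns the No-Worse property, which compares the network with its best component. In their PM2.5 experiments the chain is slightly more accurate than the tree. They leave open how the components should be connected, and when further components stop helping.

The No-Worse property cannot decide these questions, because every topology has it. It is also a weak benchmark: a combination of $K$ components can have a loss $K$ times smaller than that of any one of them. What a designer needs to know is how much of this gain survives greedy training and freezing.

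There is reason to expect that little survives. A node is trained without seeing the later components, and a component that looks useless when it is inserted is lost for good. Recent guarantees for networks of least-squares learners avoid the difficulty by reusing the same inputs many times [2], [3]. We show that one pass is enough, provided that its order is random and the topology is deep.

This paper makes three contributions. (1) We prove that a randomly ordered DBCN is no worse than a jointly trained ridge combination. The ridge parameter is the absolute constant $e^2-1$, whatever the number and correlation of the components. (2) We determine the worst-case loss of every binary topology relative to joint training, up to a squared logarithm. It is governed by one combinatorial parameter. (3) We show that the two design rules of [1], sorting by accuracy and balancing the base components, can each cost a polynomial factor in $K$, which shuffling the chain avoids.

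Section II defines the model, and Section III gives the main theorems. Section IV turns them into a construction, and Section V compares the chain and the balanced tree on a simple prediction problem. Related work and conclusions follow in Sections VI and VII.

## II. Concept of Frozen Greedy Composition

The target $y\ne0$ and the components $f_1,\dots,f_K$, $K\ge2$, are vectors of a real Hilbert space $\mathcal H$. The loss of a predictor $g$ is $\mathcal E(g)=\|y-g\|^2$. If $\mathcal H=\mathbb R^N$ with the inner product averaged over $N$ examples, this is the training loss. If $\mathcal H$ is $L^2$ of the data distribution, it is the population loss. We center the target and the components, and so omit biases.

A *topology* $T$ is a rooted binary tree with $K$ leaves. A *placement* assigns the components to the leaves bijectively. The internal nodes are trained from the leaves upward, and the root gives the output $g_T$. A *linear node* outputs the orthogonal projection of $y$ on the span of its two inputs.

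The *spine number* $s(T)$ is the largest number of leaves whose parents all lie on one path to the root. It is at most the depth of $T$ plus one.

**Table I. Summary of notations**

| Notation | Definition |
|---|---|
| $h_\Theta$ | the linear combination $\sum_j\theta_jf_j$ |
| $W(\Theta)$ | $\sum_j\theta_j^2\lVert f_j\rVert^2$ |
| $\mathcal E^*$ | $\min_\Theta\mathcal E(h_\Theta)$, the loss of joint training |
| $\beta_j,\ d_j$ | the decomposition $f_j=\beta_jy+d_j$ with $d_j\perp y$ |
| $s(T)$ | the spine number of $T$ |

**Example 1.** In the DBCN with order $\pi$, node $g_2$ has inputs $f_{\pi(1)}$ and $f_{\pi(2)}$. For $t\ge3$, node $g_t$ has inputs $g_{t-1}$ and $f_{\pi(t)}$. We also let $g_0=0$ and let $g_1$ be the best multiple of $f_{\pi(1)}$. This topology has $s(T)=K$. A perfectly balanced tree has $s(T)=2$.

## III. Theoretical Analysis

We treat the chain first and then arbitrary topologies. This section gives the statements and the ideas, and the appendix gives complete proofs. Assumptions A1 and A2 hold throughout. Assumption A3 is used only where it is named.

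- **A1. No-Worse nodes.** The loss of a node is at most that of every linear combination of its two inputs.
- **A2. Frozen training.** The output of a node depends only on the target, on the components placed below it, and on random choices independent of the placement.
- **A3. Diversity $\mu\in(0,1]$.** All $d_j$ are nonzero, and $\|\sum_j\theta_jd_j\|^2\ge\mu\sum_j\theta_j^2\|d_j\|^2$ for all $\Theta$.

Linear nodes satisfy A1. So does any procedure that trains several candidate nodes, one of them linear, and keeps the one of least loss. Assumption A3 holds if a fraction $\mu$ of each component's error variance is private to that component. It does not bound the largest eigenvalue of the error correlation matrix, so the components may share strong common errors.

### A. Deep Binary Composite Network

**Theorem 1.** *Insert arbitrary components into a DBCN in uniformly random order.*

*(a) For every $\Theta$,*

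$$\mathbb E\,\mathcal E(g_K)\le\mathcal E(h_\Theta)+(e^2-1)\,W(\Theta).\tag{1}$$

*(b) For every $\Theta$ and every integer $k\ge1$, with probability at least $1-e^{-k}$,*

$$\sqrt{\mathcal E(g_K)}\le\sqrt{\mathcal E(h_\Theta)}+17\sqrt{k\,W(\Theta)}.$$

*(c) Under A1 and A2, no smaller constant can replace $e^2-1$ in (1).*

The right side of (1) is exactly the expected loss of $h_\Theta$ under dropout that keeps each component with probability $e^{-2}$ and rescales the survivors [4]. One greedy pass is therefore no worse than the optimum of that joint training objective.

**Example 2.** Suppose that $\|f_j\|\le1$ and that a good combination has weights $|\theta_j|\le B/K$, of either sign. Then the chain comes within $6.39B^2/K$ of its loss. It does so without knowing $\Theta$ or $B$.

Part (a) is the case $\Phi=\mathcal E$, $a_j=\theta_jf_j$ of the next lemma.

**Lemma 1.** *Let $\Phi:\mathcal H\to[0,\infty)$ be convex and differentiable, with*

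$$\Phi(u+v)\le\Phi(u)+\langle\nabla\Phi(u),v\rangle+\|v\|^2\quad\text{for all }u,v.\tag{2}$$

*Let $a_1,\dots,a_K\in\mathcal H$ with $K\ge1$, and put $h=\sum_ja_j$ and $V=\sum_j\|a_j-h/K\|^2\le\sum_j\|a_j\|^2$. Let $\pi$ be a uniform permutation. Suppose that $g_t$ is determined by $\pi(1),\dots,\pi(t)$ and by randomness independent of $\pi$, and that*

$$\Phi(g_t)\le\Phi(c\,g_{t-1}+c'a_{\pi(t)})\quad\text{for all }c,c'\in\mathbb R,\ 1\le t\le K.\tag{3}$$

*Then $\mathbb E\,\Phi(g_K)\le\Phi(h)+(e^2-1)V$.*

After rescaling, the lemma applies to other smooth convex losses, such as cross-entropy on logits. It also covers non-instantiated components. If component $j$ is trained over its own model class when it is inserted, then $a_j$ may be any multiple of a member of that class. The benchmark is then the jointly trained sum of all $K$ models.

The idea is to compare the next node with the mixture $(1-\alpha)g_{t-1}+\alpha Ka_{\pi(t)}$. Given the past, $Ka_{\pi(t)}$ is an unbiased estimate of the rescaled sum of the *unused* vectors. That sum drifts away from $h$ as components are consumed, but the size of the drift does not depend on the earlier nodes.

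For $K\ge2$ and $V>0$, put $S=K^2V/(K-1)$. Measure the loss when $n$ components remain by

$$x_n=\frac{\mathbb E\,\Phi(g_{K-n})-\Phi(h)}{S}+\frac1K .$$

**Lemma 2.** *We have $x_{K-1}\le1$. For $1\le n\le K-1$ and all $\alpha\in[0,1]$,*

$$x_{n-1}\le(1-\alpha)x_n+\frac\alpha n+\alpha^2\Big(1-\frac1n\Big).\tag{4}$$

**Lemma 3.** *Every sequence with the properties in Lemma 2 satisfies $x_0\le e^{2-4/K}/(K-1)$.*

In the continuous limit, the worst trajectory of (4) is $x_n=\frac1n\big(\frac4{\log(K/n)}-1\big)$. Progress is forced only while $x_n>1/n$. This ends when a fraction $e^{-2}$ of the components remains, which explains the constant. Part (c) is proved by constructing nodes that follow this trajectory.

### B. Complicated Composite Network

A chain is sequential, so one would prefer a shallower tree whose branches can be trained in parallel. Two questions arise.

- **Q1:** What does a given topology guarantee?
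- **Q2:** Can wide side branches, or a careful placement, make up for a short spine?

Theorem 2 answers Q1.

**Theorem 2.** *Place the components uniformly at random on a topology $T$ with spine number $s$.*

*(a) For every $\Theta$, $\ \mathbb E\,\mathcal E(g_T)\le\mathcal E(h_\Theta)+e^2\frac Ks\,W(\Theta)$.*

*(b) With linear nodes and under A3,*

$$\mathbb E\,\mathcal E(g_T)\le\frac{32}{\mu}\cdot\frac Ks\cdot\mathcal E^* .$$

*For the DBCN, the factor is at most $28/\mu$.*

Part (b) has no penalty term and remains valid however small $\mathcal E^*$ is. It uses the following description of linear nodes, which lets us change the length of $y$ without changing what the network does.

**Lemma 4.** *Let $\|y\|=1$. For $g=\beta y+d$ with $d\perp y$, put $\rho(g)=\|d\|^2/\beta^2$, and put $\rho(g)=\infty$ if $\beta=0$. A linear node outputs $0$ if both inputs are orthogonal to $y$. Otherwise it outputs a nonzero vector in the unique direction of their span that minimizes $\rho$, and its loss is $\rho/(1+\rho)$.*

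When $\beta\ne0$, we call $d/\beta$ the *normalized error* of $g$.

Theorem 2 credits the network with only $s$ of its components. Theorem 3 shows that this is essentially right, so the answer to Q2 is no.

**Theorem 3.** *Let $2\le s\le K$ and $\ell=\min\{s,\lceil\log_2(8K/s)\rceil\}$. There are a target and $K$ components, satisfying A3 with $\mu=1/2$, such that*

$$\mathcal E(g_T)\ge\frac1{60\,\ell^2}\cdot\frac Ks\cdot\mathcal E^*>0$$

*for linear nodes, every topology with $s(T)\le s$, and every placement.*

Here is the instance. Let $y,z_1,\dots,z_\ell,\xi_1,\dots,\xi_K$ be orthonormal, and put $z_{\ell+1}=0$ and $\varepsilon=\ell/(3s)$. Take $m=\lfloor K/s\rfloor$ *base* components, and divide the remaining *auxiliary* components as evenly as possible among the levels $k=1,\dots,\ell$:

$$f_j=y+z_1+\xi_j\ \ \text{(base)},\qquad f_j=\sqrt\varepsilon\,(z_k-z_{k+1})+\xi_j\ \ \text{(level }k).\tag{5}$$

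Joint training cancels the shared error $z_1$ by a telescoping sum. A greedy network has to pass this error from one level to the next, and one auxiliary component moves at most a fraction $\varepsilon$ of it.

The difficulty is that merging two branches can use large weights of opposite signs and so magnify small progress. To control this, we measure progress against private noise. Call a leaf or node *live* if its subtree contains a base component. Write its normalized error as $\sum_{k\le\ell}u_kz_k+\sum_jv_j\xi_j$. Let $u_{\ell+1}=1-\sum_{k\le\ell}u_k$, which is the amount of shared error that has been cancelled. Define

$$\sigma=\frac{\sum_{k=1}^{\ell+1}2^{k-1}|u_k|}{\|v\|}.$$

**Lemma 5.** *A base leaf has $\sigma=1$. Merging two live inputs gives $\sigma^2\le\sigma'^2+\sigma''^2$. Merging a live input with an auxiliary leaf multiplies $\sigma$ by at most $1+\varepsilon$. Every other merge with a live input leaves $u$ and $v$ unchanged.*

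Branches therefore add to $\sigma^2$, whereas each level raises the required value of $\sigma$ by a constant factor. All the parallel branches together are worth only logarithmically many levels.

The orthonormal vectors in (5) can be independent standard Gaussian variables. Conditional expectations are then linear. Hence Theorem 3 also holds when each node minimizes the population loss over *all* functions of its two inputs.

**Corollary 1.** *Consider a sequence of topologies $T_K$ with linear nodes. Its expected loss is within a bounded factor of $\mathcal E^*$ on all instances of diversity $1/2$ if and only if $s(T_K)=\Omega(K)$. This is true both for the random placement and for the best placement.*

## IV. Composite Network Construction

Theorems 1–3 single out the following construction.

> **Algorithm 1: Shuffled Deep Binary Composite Network**
>
> **Input:** components $f_1,\dots,f_K$ and a set of activations that includes the identity.
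>
> 1. Draw a uniform permutation $\pi$ and set $g\leftarrow f_{\pi(1)}$.
> 2. For $t=2,\dots,K$, train one node on $(g,f_{\pi(t)})$ for each activation. Freeze the node of least loss and call it $g$.
> 3. Output $g$.

With linear nodes and $N$ examples, the algorithm takes $O(NK)$ operations and holds only two prediction vectors at a time. The essential change from [1] is in Step 1, where [1] inserts the more accurate base components first. That rule can lose almost the whole benefit of combining.

**Proposition 1.** *For every $K$ divisible by $3$, there are components with all $\beta_j=1$ and diversity $1/5$ on which a DBCN with linear nodes, ordered by increasing component loss, has $\mathcal E(g_K)\ge\frac K{95}\mathcal E^*$.*

## V. Predictions with a Shared Error

Theorem 3 uses auxiliary components that are exactly uncorrelated with the target, whereas the BBCN of [1] balances only the base components. We therefore examine balancing on a problem where all components are almost equally good predictors of $y$.

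Let $y,z,\xi_1,\dots,\xi_K$ be orthonormal, and let

$$f_j=y+u_jz+\xi_j,\tag{6}$$

where $u_j=0$ for half of the components and $u_j=2b$ for the others. One may think of forecasts with independent noise, half of which also draw on one slightly faulty data source.

**Theorem 4.** *Let $K=2^H\ge16$, $\gamma=2\sqrt{\log(2K)}$ and $b^2=1/(500H\gamma\sqrt K)$. Place the components (6) uniformly at random on the balanced tree with linear nodes. With probability at least $1-1/K$,*

$$\mathcal E(g_T)\ge\frac{\sqrt K}{2000H\gamma}\,\mathcal E^*=\Omega\Big(\frac{\sqrt K}{\log^{3/2}K}\Big)\mathcal E^* .$$

*On the same components, Algorithm 1 with linear nodes has expected loss at most $56\,\mathcal E^*$.*

Near the leaves, the shared error is too small to affect the weights, so the nodes average their inputs. Near the root it dominates, but both inputs now contain nearly the same amount of it and cannot cancel it. In the chain, every node receives a component that has not been averaged.

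**Table II. Worst-case ratio to joint training, for linear nodes and fixed $\mu\le1/5$**

| Construction | Ratio |
|---|---|
| Chain, random order | $\Theta(1)$ |
| Chain, most accurate first | $\Omega(K)$ |
| Balanced tree of base components, random placement | $\Omega(\sqrt K/\log^{3/2}K)$ |
| Balanced tree of all components, random or best placement | $\Theta(K)$ |
| Spine number $s$, random or best placement | $\Omega\big(\frac{K/s}{\log^2(2K/s)}\big)$ and $O(K/s)$ |

## VI. Related Work

**Ensemble Learning.** Stacking [5], [6] fits all combination weights together, and it is our benchmark. The guarantees of Yang and Chen [1], and of Chen, Klusowski and Tan [7] for nested regressions, compare a combination with the best single model.

**Networked Information Aggregation.** The closest model is that of Kearns, Roth and Ryu [2], in which agents on a directed acyclic graph regress on their own features and their parents' predictions. They prove excess loss $O(M/\sqrt D)$ on a path of length $D$ when every $M$ consecutive agents see all features. With one feature per agent we have $M\ge K$, so this bound needs many passes. Pal [8] and Bateni et al. [9] sharpen the rates in that model. Bateni et al. [3] attain $\mathcal E^*$ exactly with $O(K^2)$ agents that reuse features and predictions. Theorem 1 uses each of them once.

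The telescoping differences in (5) come from the depth lower bound of [2]. Counting levels, as is done there, would give a ratio of order $K/s^3$, which says nothing once $s\ge K^{1/3}$. Weak couplings and Lemma 5 give the nearly tight ratio for all $s$. The exponential weights in $\sigma$ are a standard device for propagation bounds of Lieb–Robinson type [10]. Karbasi and Larsen [11] prove an obstruction to parallelism for boosting, in a different model.

**Greedy Approximation and Random Reordering.** The mixture in Lemma 2 is the relaxed greedy step of Jones [12] and Barron [13], and a linear node is Temlyakov's free relaxation [14]. Griebel and Oswald [15] prove an $O(1/t)$ rate after $t$ directions are drawn independently, with replacement. Shamir [16] analyzes stochastic gradient methods without replacement by controlling the drift of the unused sample, and we borrow that viewpoint. Oswald and Zhou [17] bound the progress of a shuffled Gauss–Seidel sweep in terms that involve the largest eigenvalue of the Gram matrix. For similar pre-trained models this eigenvalue is of order $K$, and it does not appear in (1). Sun and Ye [18] show that a fixed coordinate order can be polynomially slower than random sampling.

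## VII. Conclusions

A No-Worse property at each node, together with a random order, makes one pass through the components competitive with joint training. In the worst case, only the components attached to a single path count, up to logarithmic factors. This gives worst-case answers to two questions of [1]: the components should be connected in a shuffled chain, and components added away from the spine have sharply diminishing value.

Several limits remain. We do not know whether the logarithms in Theorem 3 can be removed. The constant $e^2-1$ is optimal for No-Worse nodes, but it may be smaller for exactly linear ones. The benchmark is additive in the components. Finally, all results concern the loss on which the nodes are trained, and we do not bound the gap between training and test loss.

## Appendix: Details of Proofs

**Proof (of Lemma 2).** Consider step $t$, before which $n=K-t+1$ components are unused. Let $b=Ka_{\pi(t)}$, and let $\bar b$ be its conditional mean given the past. Then $\bar b$ is the mean of a uniform $n$-subset of the vectors $Ka_j$. These vectors have mean $h$ and variance $KV=S(1-1/K)$. The variance formula for sampling without replacement gives

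$$\mathbb E\bar b=h,\qquad\mathbb E\|\bar b-h\|^2=S\Big(\frac1n-\frac1K\Big),\qquad\mathbb E\|b-\bar b\|^2=S\Big(1-\frac1n\Big).\tag{7}$$

Apply (3), and then (2) at the point $(1-\alpha)g_{t-1}+\alpha\bar b$. This point is determined by the past, so the gradient term has mean zero. By convexity,

$$\mathbb E\Phi(g_t)\le(1-\alpha)\mathbb E\Phi(g_{t-1})+\alpha\,\mathbb E\Phi(\bar b)+\alpha^2S(1-1/n).$$

Applying (2) at $h$ gives $\mathbb E\Phi(\bar b)\le\Phi(h)+S(1/n-1/K)$. Subtracting $\Phi(h)$ and dividing by $S$ yields (4). For $t=1$, the choice $\alpha=1$ yields $x_{K-1}\le1$. ∎

**Proof (of Lemma 3).** Taking $\alpha=0$ shows that $x_{n-1}\le x_n\le1$. Define the continuous increasing functions

$$F_n(x)=\begin{cases}x,&nx\le1,\\[2pt]\frac1n\exp\big(2-\frac4{nx+1}\big),&nx\ge1.\end{cases}$$

We claim that $F_{n-1}(x_{n-1})\le F_n(x_n)$ for $2\le n\le K-1$. This is clear if $nx_n\le1$. Otherwise let $q=nx_n+1\in(2,n+1]$, and take $\alpha=\frac{q-2}{2(n-1)}\le\frac12$ in (4). We obtain

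$$x_{n-1}\le x':=x_n-\frac{(q-2)^2}{4n(n-1)},\qquad q':=(n-1)x'+1=q-\frac{q^2}{4n}.$$

It suffices to show that $F_{n-1}(x')\le F_n(x_n)$.

(**Case 1**) $q'\ge2$. Then $q\ge2+q^2/(4n)\ge2+1/n$, and

$$\frac4{q'}-\frac4q=\frac1{n-q/4}\ge\frac1{n-\frac12-\frac1{4n}}\ge\frac1{\sqrt{n(n-1)}}\ge\log\frac n{n-1}.$$

Exponentiating gives the claim.

(**Case 2**) $q'<2$. With $\delta=q-2$, this says that $4(n-1)\delta<\delta^2+4$. Put $r=2-4/q>0$. Then

$$nx'=1+\delta-\frac{\delta^2}{4(n-1)}<1+\delta-\frac{\delta^3}{\delta^2+4}=\frac{q^2}{\delta^2+4}=\frac1{1-r+r^2/2}\le e^r.$$

Hence $F_{n-1}(x')=x'\le e^r/n=F_n(x_n)$.

The claim now gives $x_0\le x_1=F_1(x_1)\le F_{K-1}(1)=e^{2-4/K}/(K-1)$. ∎

**Proof (of Lemma 1 and Theorem 1(a)).** By (3), $\Phi(g_t)$ is nonincreasing. If $V=0$, which includes $K=1$, then $Ka_{\pi(1)}=h$ and $\Phi(g_1)\le\Phi(h)$. Otherwise $K\ge2$, so $e^{-2/K}\le1-1/K$. Lemmas 2 and 3 give

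$$\mathbb E\Phi(g_K)-\Phi(h)\le S\Big(\frac{e^2(K-1)}{K^2}-\frac1K\Big)=e^2V-\frac{KV}{K-1}\le(e^2-1)V.$$

The loss $\mathcal E$ satisfies (2) with equality. By A1 and A2, the sequence in Example 1 satisfies the remaining hypotheses. ∎

**Proof (of Theorem 1(b)).** Write $a_j=\theta_jf_j$, $h=h_\Theta$ and $W=W(\Theta)$. The case $W=0$ is immediate. Let

$$\Phi(g)=\big(\|y-g\|-\|y-h\|\big)_+^2 .$$

This is the squared distance to a closed ball, so it is convex and satisfies (2). It is a nondecreasing function of $\mathcal E(g)$, so (3) holds. Also $\Phi(g)\le\|g-h\|^2$.

Generate the order from independent uniform arrival times $T_j\in[0,1]$. Put $\tau_i=i/(2k)$, and for $0\le i<k$ put

$$Z_i=\sum_j\Big(\frac{\mathbf 1\{T_j>\tau_i\}}{1-\tau_i}-1\Big)a_j .$$

Then $\mathbb E\|Z_i\|^2\le W$, and changing $T_j$ changes $\|Z_i\|$ by at most $2\|a_j\|$. By [19], a function of independent variables with differences bounded by $c_j$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_jc_j^2)$. Taking $t=2\sqrt{kW}$ gives $\Pr\{\|Z_i\|^2>9kW\}\le e^{-2k}$.

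Let $J_i=\{j:\tau_i<T_j\le\tau_{i+1}\}$, and condition on the history up to $\tau_i$. Each unused index lies in $J_i$ independently, with probability $1/(2k(1-\tau_i))\le1/k$. So $\sum_{j\in J_i}2ka_j$ has mean $h+Z_i$ and variance at most $4kW$. The mean of $\sum_{j\in J_i}\|2ka_j\|^2$ is also at most $4kW$.

Given $J_i$, its order is uniform, so Lemma 1 applies to the vectors $2ka_j$, $j\in J_i$. If $J_i$ is empty, we use $\Phi(g)\le\Phi(0)$ instead. The conditional mean of $\Phi$ at time $\tau_{i+1}$ is therefore at most $\|Z_i\|^2+4e^2kW$.

When $\|Z_i\|^2\le9kW$, Markov's inequality shows that $\Phi>289kW$ at time $\tau_{i+1}$ with conditional probability at most $(9+4e^2)/289<e^{-2}$. Since $\Phi$ never increases along the chain,

$$\Pr\{\Phi(g_K)>289kW\}\le ke^{-2k}+e^{-2k}\le e^{-k}.\qquad∎$$

**Proof (of Theorem 1(c)).** Fix $0<\lambda<e^2-1$, and let $\psi(x)=1/x-1$.

*The trajectory.* For $B>1$, the function $\varphi(x)=\frac1x\big(\frac4{\log(B/x)}-1\big)-1$ solves $\varphi'=(\varphi-\psi)^2/4$ on $(0,1]$. At $x=Be^{-2}$ it equals $e^2/B-1$, and for smaller $x$ it is below $\psi$. Choose $B$ close to $1$ and $x_*$ slightly below $Be^{-2}$, so that

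$$\lambda<\varphi(x_*)<\psi(x_*).\tag{8}$$

Keep the value $\varphi(1)$, and replace $\varphi$ by the solution of $\varphi'=(\varphi-\psi)^2/4+\eta$ on $[x_*,1]$. By continuous dependence, (8) still holds for a small fixed $\eta>0$. All asymptotics below are for $K\to\infty$.

*The instance.* Take orthogonal vectors $h,p$ with $\|p\|=1$ and $\|h\|^2=M:=K^{-1/2}$. Take $\xi_1,\dots,\xi_K$ orthogonal to both, with $\langle\xi_i,\xi_j\rangle=\mathbf 1\{i=j\}-1/K$, so that $\sum_j\xi_j=0$. Set $y=h+p$ and $f_j=h+\xi_j$. The weights $\theta_j=1/K$ give $\mathcal E(h_\Theta)=1$ and $W(\Theta)=(1+o(1))/K$.

Suppose that the unused set $U$ has $n\ge1$ elements. Put $Z=\frac1n\sum_{j\in U}\xi_j$ and $z=\psi(n/K)/K$. Then $\|Z\|^2=\langle Z,\xi_j\rangle=z$ for $j\in U$. We use outputs of the form

$$g=(1-c/M)h+\zeta Z-\nu p,$$

where $c$ and $\zeta^2z$ are $O(1/K)$, and $\nu=O(1/K)$ is the small root of $\nu(1+\nu)=c-c^2/M-\zeta^2z$. Direct computation gives

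$$\langle y-g,g\rangle=0,\qquad\langle y-g,f_j\rangle=c-\zeta z\quad(j\in U),\tag{9}$$

$$\mathcal E(g)-1=2c-\zeta^2z-c^2/M-\nu^2=2c-\zeta^2z+O(K^{-3/2}).\tag{10}$$

*First phase.* Let $n_*=\lceil x_*K\rceil$. For $n_*<n\le K-2$, take $\zeta=1$. By (10) and the intermediate value theorem, some $c=(\varphi+\psi+o(1))/(2K)$ gives exactly $\mathcal E(g)=1+\varphi/K$. Here $\varphi$ and $\psi$ are evaluated at $n/K$.

We have $\|f_j\|^2\to1$ and $\langle f_j,g\rangle^2/\|g\|^2=O(M)$. By (9), a linear node on $(g,f_j)$ would lower the loss by

$$\frac{(c-z)^2}{1+o(1)}=\frac{(\varphi-\psi)^2/4+o(1)}{K^2},$$

uniformly in $n$. Our next output lowers it by $(\varphi'+o(1))/K^2$, which is more. So A1 holds. It also holds at the first node, since the best combination of two components has loss $1+M-O(M^2)$.

*Second phase.* For $1\le n\le n_*$, take $\zeta=c/z$ with $0\le c\le z_*:=\psi(n_*/K)/K\le z$. The excess (10) is $0$ at $c=0$, and it is at least $z_*-O(K^{-3/2})$ at $c=z_*$. By (8), some $c$ makes it exactly $\varphi(n_*/K)/K$.

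By (9), the residual is now orthogonal to $g$ and to every unused component. No linear node can improve, so keeping the loss constant satisfies A1. Finally let $g_K=g_{K-1}$. For large $K$ and every order,

$$\mathcal E(g_K)=1+\varphi(n_*/K)/K>\mathcal E(h_\Theta)+\lambda W(\Theta).$$

Each output depends only on the set of components already used, so A2 holds.

These outputs can be computed by actual nodes. Embed the instance isometrically in the centered vectors of $\mathbb R^N$, with $N\ge K+2$. After a generic rotation, each $f_j$ has distinct coordinates. A logistic network with $N$ hidden units can interpolate arbitrary values at $N$ distinct points [20, Theorem 5.1]. ∎

**Proof (of Lemma 4).** For $\beta\ne0$,

$$\min_c\|y-cg\|^2=1-\frac{\beta^2}{\beta^2+\|d\|^2}=\frac{\rho}{1+\rho},$$

which is increasing in $\rho$. The claims follow from the uniqueness of the orthogonal projection. ∎

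**Proof (of Theorem 2).** (a) Fix a path that attains $s(T)$, and call its $s$ leaves the spine. The two lowest spine leaves are siblings, since otherwise the path could be extended downward to gain more leaves.

Condition on the placement outside the spine. The set $J$ of spine components is then fixed, and its bottom-up order is uniform. Let $g_0=0$ and let $g_1$ be the best multiple of the first spine component. For $2\le t<s$, let $g_t$ be the node that is merged with spine leaf $t+1$. Let $g_s$ be the root.

Side branches can only lower the loss, so Lemma 1 applies to the vectors $(K/s)\theta_jf_j$, $j\in J$. Now average over $J$. The sum of their squared norms has mean $(K/s)W(\Theta)$. By (7) with $n=s$, their sum has expected loss at most $\mathcal E(h_\Theta)+(K/s)W(\Theta)$. These two bounds give (a).

(b) Scale so that $\|y\|=1$. If all $\beta_j$ vanish, then $\mathcal E(g_T)=\mathcal E^*$. Otherwise let $\tau^2=\min_j\rho(f_j)\in(0,\infty)$. Let $D$ be the linear map that sends $y$ to $\tau y$ and fixes $y^\perp$.

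Train the same network on the target $\tau y$ and the components $Df_j$. The map $D$ multiplies every value of $\rho$ by the same constant. By Lemma 4 and induction, each new output is a nonzero scalar times $D$ of the old output. With $\rho=\rho(g_T)\le\tau^2$, the new root therefore has loss

$$\frac{\tau^2\rho}{\tau^2+\rho}\ge\frac\rho2 .$$

Let $\Theta$ minimize $\|\sum_j\theta_jd_j\|^2$ subject to $\sum_j\theta_j\beta_j=1$, and call the minimum $\rho^*$. Then $\mathcal E^*=\rho^*/(1+\rho^*)$. In the new problem, $\Theta$ has loss $\rho^*$ and penalty

$$\sum_j\theta_j^2\big(\tau^2\beta_j^2+\|d_j\|^2\big)\le2\sum_j\theta_j^2\|d_j\|^2\le\frac{2\rho^*}\mu .$$

Thus $\mathbb E\rho\le C\rho^*$ with $C=2+4\lambda/\mu$. Here $\lambda=e^2K/s$ by part (a), and $\lambda=e^2-1$ for the DBCN by Theorem 1. These give $C\le32K/(s\mu)$ and $C\le28/\mu$, respectively. By Jensen's inequality,

$$\mathbb E\,\mathcal E(g_T)\le\frac{C\rho^*}{1+C\rho^*}\le C\,\mathcal E^*.\qquad∎$$

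**Proof (of Lemma 5).** By Lemma 4, a live node has a nonzero coefficient on $y$. Its coordinates $v_j$ over the base components sum to $1$, so $v\ne0$. A base leaf has $u=(1,0,\dots,0)$ and $\|v\|=1$. An internal node that is not live outputs $0$, so merging with it changes nothing.

A merge of two live inputs has $(u,v)=\theta(u',v')+(1-\theta)(u'',v'')$ for some real $\theta$. Each component is used once, so $v'$ and $v''$ have disjoint supports. The triangle and Cauchy–Schwarz inequalities give

$$\sum_k2^{k-1}|u_k|\le\sigma'|\theta|\,\|v'\|+\sigma''|1-\theta|\,\|v''\|\le\sqrt{\sigma'^2+\sigma''^2}\;\|v\|.$$

A merge with an auxiliary leaf $f_j$ of level $k$ replaces the normalized error $d$ by $d-\langle d,f_j\rangle f_j/\|f_j\|^2$. The vector $\xi_j$ is new, so $\|v\|$ does not decrease. If $k<\ell$, then with $\eta=\varepsilon/(1+2\varepsilon)$,

$$(u_k,u_{k+1})\mapsto\big((1-\eta)u_k+\eta u_{k+1},\ \eta u_k+(1-\eta)u_{k+1}\big).\tag{11}$$

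If $k=\ell$, then with $\eta=\varepsilon/(1+\varepsilon)$,

$$(u_\ell,u_{\ell+1})\mapsto\big((1-\eta)u_\ell,\ u_{\ell+1}+\eta u_\ell\big).\tag{12}$$

The other coordinates of $u$ are unchanged. In both cases, $\sum_k2^{k-1}|u_k|$ grows by a factor of at most $1+\eta\le1+\varepsilon$. ∎

**Proof (of Theorem 3).** Put $R=K/s$, and note that $\ell\ge2$. Assumption A3 implies $\mathcal E^*>0$. If $K<2\ell$, the claimed factor is below $1$, and any instance satisfying A3 will do. Otherwise use (5).

Each $d_j$ has a private unit vector $\xi_j$, and $\|d_j\|^2\le2$ because $\varepsilon\le1/3$. So A3 holds with $\mu=1/2$. Since $m\le K/2$, level $k$ has $n_k\ge K/(4\ell)$ components. Give weight $1/m$ to each base component and weight $-1/(n_k\sqrt\varepsilon)$ to each component of level $k$. All the $z_k$ cancel, so

$$\mathcal E^*\le\frac1m+\sum_{k=1}^\ell\frac1{n_k\varepsilon}\le\frac2R+\frac{12\ell}R\le\frac{13\ell}R .\tag{13}$$

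Now take any topology with $s(T)\le s$ and any placement. The path from a base leaf to the root is joined by at most $s-1$ auxiliary leaves. We claim that $|u_{\ell+1}|\le1/2$ at the root.

(**Case 1**) $\ell=s$. By (11) and (12), an auxiliary leaf raises the largest index in the support of $u$ by at most one. A merge of two live inputs does not raise it beyond theirs. Hence $u_{\ell+1}=0$.

(**Case 2**) $\ell<s$, so that $2^\ell\ge8R$. Lemma 5 and induction on the tree give

$$\sigma^2\le m(1+\varepsilon)^{2s}\le Re^{2\ell/3}\le R\,2^\ell .$$

The root is no worse than a multiple of a base component, so $\|v\|^2\le\rho(g_T)\le2$. Therefore $4^\ell u_{\ell+1}^2\le\sigma^2\|v\|^2\le2R\,2^\ell$, which proves the claim.

In both cases $\sum_{k\le\ell}u_k\ge1/2$. By Cauchy–Schwarz, $\rho(g_T)\ge1/(4\ell)$, and so $\mathcal E(g_T)\ge1/(4\ell+1)$. Dividing by (13) and using $13\ell(4\ell+1)\le60\ell^2$ completes the proof. ∎

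**Proof (of Corollary 1).** If $K/s(T_K)$ is bounded, apply Theorem 2(b), and note that the best placement is no worse than a random one. If it is unbounded, so is the factor in Theorem 3, which holds for every placement. ∎

**Proof (of Proposition 1).** Let $y,z_1,z_2,\xi_1,\dots,\xi_K$ be orthonormal, and let $f_j=y+p_j+\xi_j$. In the coordinates $(z_1,z_2)$, one third of the $p_j$ equal each of

$$A=(1,0),\qquad B=(1,1),\qquad C=(0,2).$$

The component losses are $2$, $3$ and $5$. So A3 holds with $\mu=1/5$, and the groups are inserted in this order. Spreading total weights $2,-2,1$ evenly over the groups cancels $z_1$ and $z_2$, which gives $\mathcal E^*\le27/K$.

The normalized error of a node is an affine combination of those of its inputs. After the first two groups, its part in the plane of $z_1,z_2$ is $(1,t)$ for some $t$. We have $|t|\le1$ because $\rho\le2$. From then on, this part stays on the line through $(1,t)$ and $C$. The squared distance of that line from the origin is $4/(1+(2-t)^2)\ge2/5$. Hence $\mathcal E(g_K)\ge2/7\ge\frac K{95}\mathcal E^*$. ∎

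**Proof (of Theorem 4).** Averaging the components with $u_j=0$ gives $\mathcal E^*\le2/K$. Assumption A3 holds with $\mu=1/2$, so the claim about Algorithm 1 follows from Theorem 2(b).

For a subtree with $n$ leaves, let $\bar u$ be the plain mean of its $u_j$. By [21], the mean of $n$ values drawn without replacement from a population in $[-1,1]$ deviates from the population mean by $t$ with probability at most $2e^{-nt^2/2}$. There are fewer than $2K$ subtrees. Hence, with probability at least $1-1/K$, all of them satisfy $|\bar u-b|\le b\gamma/\sqrt n$. Assume this event.

Put $\tau_n=b^2\gamma\sqrt n\le1/500$. Write the normalized error of a node of height $i$, with $n=2^i$ leaves, as $uz+\sum_jv_j\xi_j$. We prove by induction that

$$|u-\bar u|\le28\,i\,b^3\gamma^2,\qquad1\le n\|v\|^2\le1+\tau_n .\tag{14}$$

This holds at the leaves. Since $\gamma\le\sqrt K$ and $28Hb^3\gamma^2=0.056\,b\gamma/\sqrt K$, the first bound in (14) implies $|u|\le3b$ and $|u-b|\le2b\gamma/\sqrt n$.

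Merge two nodes of height $i$ with normalized errors $d'$ and $d''$. Then $|u'-u''|\le4b\gamma/\sqrt n$ and $\|d'-d''\|^2\ge2/n$. The optimal weight $\theta$ on $d'$ satisfies

$$\Big|\theta-\frac12\Big|=\frac{\big|\,\|d''\|^2-\|d'\|^2\big|}{2\|d'-d''\|^2}\le\frac n4\Big(\frac{24b^2\gamma}{\sqrt n}+\frac{\tau_n}n\Big)\le7\tau_n .$$

So the new $u$ differs from $(u'+u'')/2$ by at most $7\tau_n\cdot4b\gamma/\sqrt n=28b^3\gamma^2$. Since $2(\theta^2+(1-\theta)^2)=1+4(\theta-\frac12)^2$, the new $v$ satisfies

$$1\le2n\|v\|^2\le(1+\tau_n)(1+196\tau_n^2)\le1+\sqrt2\,\tau_n=1+\tau_{2n}.$$

This proves (14).

At the root $\bar u=b$, so $u\ge0.94\,b$. By Lemma 4, $\mathcal E(g_T)\ge u^2/(1+u^2)\ge b^2/2$. Therefore

$$\frac{\mathcal E(g_T)}{\mathcal E^*}\ge\frac{Kb^2}4=\frac{\sqrt K}{2000H\gamma}.\qquad∎$$
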